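# Scale-free weak output synchronization of multi-agent systems over time-varying networks: exact solvability conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider identical, stabilizable and detectable linear agents. Each measures one weighted sum of relative outputs over a directed network with unknown, bounded, time-varying weights. Weak synchronization asks that these measurements vanish on every network (network stability) and that the outputs synchronize on connected networks. We determine exactly for which agents a scale-free protocol can achieve either goal, or both.

Synchronization on all uniformly connected networks with measurable weights is possible if and only if there are no poles in the open right half plane and the output matrix is injective on the span of the imaginary-axis eigenvectors. An adaptive non-collaborative protocol with converging gains then succeeds, whatever the zeros and the relative degree. Network stability on all networks with Lipschitz weights, connected or not, is possible if and only if a rank condition weaker than right-invertibility holds. Our protocol for this task is non-collaborative and has unbounded gains. One protocol achieves both goals if and only if both conditions hold; here our construction is collaborative. The conditions are necessary for all well-posed deterministic protocols, linear or not, that exchange a fixed number of extra signals through the same weights.

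## 1. Introduction

A protocol for a multi-agent system (MAS) is scale-free if it is designed from the agent model alone. Such a protocol cannot count on a connected network, which motivated the notion of weak synchronization in [2]. Stoorvogel, Saberi, Liu and Wen [1] achieve weak output synchronization on every fixed graph by adaptive protocols. In their results, adaptation removes all restrictions on the poles of the agents. Collaboration, meaning an extra exchange between the protocols as in [3], removes the restrictions on the zeros.

A main motivation for this theory is tolerance of link faults. If links keep fading and recovering, however, the graph is never fixed. The purpose of this paper is to find what can then be achieved.

For single integrators, Moreau [4] showed that uniform connectivity over time suffices for consensus. Scardovi and Sepulchre [5] extended this to agents without exponentially unstable modes. Their output feedback design needs each agent's own absolute output, and they show by simulation that static output coupling can fail. With relative outputs only, there are low-gain designs for fixed graphs [6]. There are also designs for minimum-phase agents on switching graphs that each contain a spanning tree [7]. Jointly connected switching networks are treated in [8] for neutrally stable agents with state coupling and undirected links, and recently in [9] for certain exponentially unstable agents. Conditions on the agents for static coupling on fixed graphs are studied in [10]. To our knowledge, no exact condition on the agents was known for time-varying directed networks with relative outputs.

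We prove three results.

- Synchronization on all uniformly connected networks with bounded measurable weights is possible exactly under Assumption 1 below (Theorem 1). The picture of [1] is reversed. Zeros are irrelevant, the restriction on the poles returns for all nonlinear protocols, and collaboration gains nothing. There is also a new obstruction: agents with one output can have no undamped oscillation.
- Network stability on all networks with bounded Lipschitz weights, without any connectivity, is possible exactly under the rank condition in Assumption 2 (Theorem 2). Again collaboration gains nothing.
- The two assumptions are independent. Together they are necessary and sufficient for one collaborative protocol to achieve both goals (Theorem 3).

Several tools come from earlier work. Protocol 1 combines the compensator structure of [5] with low gain as in [6]. Its slow, energy-driven adaptation is in the spirit of [11, 12]. The argument against unstable agents is related to data-rate bounds [13] and to indistinguishability bounds in distributed computing [14]. Protocol 2 uses unbounded coupling gains, as funnel coupling does on fixed connected graphs [15], and fast filters as in [16].

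### Preliminaries on graph theory

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the $L_2$ norm on the interval under consideration. The vector of ones is $\mathbf 1$. The constant $c$ may change from line to line. Dropping the agent index means stacking over all agents.

A *network* with $N$ nodes is a family of bounded measurable weights $a_{ij}:[0,\infty)\to[0,\infty)$ with $a_{ii}=0$. Its Laplacian $L(t)$ is defined by $(Lz)_i=\sum_j a_{ij}(z_i-z_j)$.

Given $T,\delta>0$, let $\mathcal G_t$ be the graph with an edge from $j$ to $i$ whenever $\int_t^{t+T}a_{ij}\ge\delta$. The network is *uniformly connected* if, for some $T$ and $\delta$, every $\mathcal G_t$ contains a directed spanning tree. It is *uniformly complete* if, for some $T$ and $\delta$, every $\mathcal G_t$ is complete. It is *Lipschitz* if all weights are globally Lipschitz.

## 2. Weak synchronization of MAS over time-varying networks

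The agents are

$$\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad i=1,\dots,N,\tag{1}$$

with $x_i\in\mathbb R^n$ and $y_i\in\mathbb R^p$. Throughout, $(A,B)$ is stabilizable and $(C,A)$ is detectable. Agent $i$ does not know the weights. It measures

$$\zeta_i=\sum_j a_{ij}(t)(y_i-y_j).\tag{2}$$

A *protocol with $k$ channels* has the form

$$\begin{aligned}\dot\xi_i&=f_i(t,\xi_i,\zeta_i,\tilde\zeta_i),& u_i&=g_i(t,\xi_i,\zeta_i,\tilde\zeta_i),\\ \mu_i&=h_i(t,\xi_i)\in\mathbb R^k,&\tilde\zeta_i&=\sum_j a_{ij}(t)(\mu_i-\mu_j),\end{aligned}\tag{3}$$

with $h_i$ continuous. It is *non-collaborative* if $k=0$ and *collaborative* otherwise. The protocols we design are time-invariant, identical for all agents and independent of $N$. In the necessity proofs the maps may depend on $t$, $i$ and $N$, and only $k$ is fixed.

**Definition 1.** A protocol is *well posed* on a network if, from every initial condition, the closed loop has a Carathéodory solution on $[0,\infty)$ that is unique on every interval $[0,t]$. A well-posed protocol achieves *output synchronization* if always $y_i-y_j\to0$ for all $i,j$. It achieves *network stability* if always $\zeta_i\to0$ for all $i$.

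On a fixed graph, network stability implies weak synchronization [1, Lemma 1]. That is, the outputs synchronize within each basic bicomponent (a strongly connected component without incoming edges), and the remaining outputs approach convex combinations of these trajectories. With time-varying weights, network stability no longer implies synchronization, even under uniform connectivity; see Section 6. We therefore pose three problems, each for all network sizes $N$.

**Problem 1.** Find a protocol that achieves output synchronization on every uniformly connected network.

**Problem 2.** Find a protocol that achieves network stability on every Lipschitz network.

**Problem 3 (scale-free weak output synchronization).** Find one protocol that solves both Problem 1 and Problem 2.

Problem 2 needs some regularity of the weights. Outputs are continuous, so $\zeta_i$ cannot vanish if the only link of agent $i$ keeps jumping between two agents that stay apart.

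## 3. Scale-free non-collaborative protocol design for synchronization

Let $\mathcal E\subset\mathbb R^n$ be the span of the real and imaginary parts of all eigenvectors of $A$ whose eigenvalues lie on the imaginary axis. Generalized eigenvectors are not included.

**Assumption 1.**

1. $A$ has no eigenvalue with positive real part.
2. $\mathcal E\cap\ker C=\{0\}$.

**Remark 1.** Detectability tests one complex eigenspace at a time, whereas Assumption 1.2 tests their sum. For $p=1$, Assumption 1 says that zero is the only possible eigenvalue in the closed right half plane. For $C=I$, Assumption 1.2 always holds.

> **Protocol 1: Adaptive non-collaborative protocol**
>
> Use real Jordan coordinates. Then $x$ consists of an exponentially stable part $x^s$ and, for each imaginary-axis Jordan chain $\nu$, blocks $x^{\nu,1},\dots,x^{\nu,n_\nu}$ of size one or two, with
> $$(Ax)^{\nu,l}=S_\nu x^{\nu,l}+x^{\nu,l+1},\qquad x^{\nu,n_\nu+1}=0,\qquad S_\nu^{\mathsf T}=-S_\nu .$$
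> The space $\mathcal E$ consists of the vectors that vanish outside the blocks $x^{\nu,1}$. By Assumption 1.2 there are matrices $M_\nu$ with $M_\nu Cx=x^{\nu,1}$ for all $x\in\mathcal E$. Define $K(\varepsilon)$ by
> $$(K(\varepsilon)\zeta)^s=0,\qquad (K(\varepsilon)\zeta)^{\nu,l}=\kappa_{\nu,l}\,\varepsilon^{2l-1}M_\nu\zeta,\qquad \kappa_{\nu,l}=\binom{n_\nu-1}{l-1}.$$
> Choose $F$ with $A+BF$ Hurwitz, and let $\varphi(\rho)=1/\log\log(16+\rho^2)\in(0,1)$. The protocol is
> $$\dot\chi_i=(A+BF)\chi_i+K(\varphi(\rho_i))\zeta_i,\qquad \dot\rho_i=\zeta_i^{\mathsf T}\zeta_i,\qquad u_i=F\chi_i.\tag{4}$$

In contrast to [1], the gain is lowered as $\rho_i$ becomes large.

**Theorem 1.** *Problem 1 is solvable by a protocol (3), for some $k\ge 0$, if and only if Assumption 1 holds. In that case Protocol 1 is well posed on every network and, for all initial conditions:*

*(a) On every uniformly connected network, $x_i-x_j\to0$, $u_i\to0$ and all $\rho_i$ converge.*

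*(b) On every constant network, $\zeta_i\to0$, $u_i\to0$ and all $\rho_i$ converge.*

*(c) On every network, $x$ and $\chi$ are $O(e^{\alpha t})$ for every $\alpha>0$.*

Part (a) also applies, inside an arbitrary network, to every uniformly connected group of agents that receives no links from outside.

We need four lemmas. The first serves for sufficiency and the other three for necessity.

Let $\Pi$ be the orthogonal projector onto $\mathbf 1^\perp$ in case (a), and onto $(\ker L)^\perp$ in case (b). In both cases $L=L\Pi$. Put $e_i=x_i-\chi_i$ and $\bar e=(\Pi\otimes I)e$. For any constant $\varepsilon$, the closed loop can be written as

$$\begin{aligned}\dot e_i&=Ae_i-K(\varepsilon)\zeta_i-w_i,\\ \dot\chi_i&=(A+BF)\chi_i+K(\varepsilon)\zeta_i+w_i,\qquad \zeta=(L\otimes C)(\bar e+\chi),\end{aligned}\tag{5}$$

where

$$w_i=[K(\varphi(\rho_i))-K(\varepsilon)]\zeta_i.\tag{6}$$

**Lemma 1.** *Let Assumption 1 hold and let the network be uniformly connected or constant. There are $\varepsilon^*\in(0,1]$ and $c$ such that, for all $\varepsilon\in(0,\varepsilon^*]$, all $t$ and any $w\in L_2[0,t]$, the solutions of (5) satisfy on $[0,t]$*

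$$\|\bar e\|+\|\chi\|+\|\zeta\|\le c\,\varepsilon^{-2n}D,\qquad D=|e(0)|+|\chi(0)|+\|w\|.$$

*Proof.* All constants are independent of $\varepsilon\le1$, $t$, $w$ and the initial state. For each chain define

$$z^\nu=\bar e^{\nu,1},\qquad \eta^{\nu,l}=\varepsilon^{-2(l-1)}\bar e^{\nu,l}-\kappa_{\nu,l}z^\nu\quad(2\le l\le n_\nu).$$

Let $J=\|z\|+\|\eta\|+\|\bar e^s\|+\|\chi\|$. Then $\|\bar e\|+\|\zeta\|\le cJ$. The gain $K(\varepsilon)=O(\varepsilon)$ does not act on the stable part, and $A+BF$ is Hurwitz. Hence

$$\|\bar e^s\|\le cD,\qquad \|\chi\|\le c\varepsilon J+cD.\tag{7}$$

Fix a chain and drop its index. The terms containing $\zeta$ cancel in $\dot\eta^l$, leaving

$$\dot\eta^l=(I\otimes S)\eta^l+\varepsilon^2(\eta^{l+1}-\kappa_l\eta^2)+\varepsilon^2(\kappa_{l+1}-\kappa_l\kappa_2)z+O(\varepsilon^{2-2n}|w|).$$

Here quantities with an index beyond the end of the chain are zero. The map $(\eta^l)_l\mapsto(\eta^{l+1}-\kappa_l\eta^2)_l$ is given by a companion matrix with characteristic polynomial $(s+1)^{n_\nu-1}$. It commutes with the skew-symmetric term. The corresponding transition matrix is therefore bounded by $ce^{-\varepsilon^2t/2}$. Young's inequality and $|\eta(0)|\le c\varepsilon^{2-2n}D$ give

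$$\|\eta\|\le c\|z\|+c\varepsilon^{-2n}D.\tag{8}$$

For $l\ge2$ we have $|\bar e^{\nu,l}|\le c\varepsilon^2(|z|+|\eta|)$. By the choice of $M_\nu$,

$$\dot z^\nu=(I\otimes S_\nu-\varepsilon\Pi L\otimes I)z^\nu+r^\nu,\qquad |r^\nu|\le c\varepsilon^2(|z|+|\eta|)+c\varepsilon(|\bar e^s|+|\chi|)+c|w|.$$

Both $z^\nu$ and $r^\nu$ lie in the image of $\Pi\otimes I$. On that subspace the transition matrix is $\Pi\Phi_\varepsilon(t,\tau)\otimes e^{S_\nu(t-\tau)}$, where $\Phi_\varepsilon$ is the transition matrix of $-\varepsilon L$. By Lemma 6 in the appendix it is bounded by $ce^{-\lambda_0\varepsilon(t-\tau)}$. Using (7),

$$\|z\|\le c\varepsilon J+c\varepsilon^{-1}D.\tag{9}$$

Now (7)–(9) give $J\le c\varepsilon J+c\varepsilon^{-2n}D$. Choose $\varepsilon^*$ with $c\varepsilon^*\le1/2$. ∎

The next lemma shows that a network can hide an oscillation from all agents at once.

**Lemma 2.** *If Assumption 1.2 fails, there is a uniformly complete network with smooth Lipschitz weights on which no protocol (3) achieves output synchronization.*

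*Proof.* Take $0\ne v\in\mathcal E$ with $Cv=0$, and let $\mathcal W=\operatorname{span}\{e^{At}v:t\in\mathbb R\}$. Choose a basis $v_j=e^{A\tau_j}v$, $j=1,\dots,d$, of $\mathcal W$. Put $N=2d$ and $v_{d+j}=-v_j$. Then $\sum_{j\ne i}(v_i-v_j)=Nv_i$, and for each $i$ the vectors $v_i-v_j$ span $\mathcal W$.

Let $r_i(t)=\pm e^{-At}v-v_i$, with the plus sign for $i\le d$ and the minus sign otherwise. Choose $b_{ij}(t)$ as fixed linear functions of $r_i(t)$ such that

$$\sum_{j\ne i}b_{ij}(t)(v_i-v_j)=Nr_i(t).$$

For some $\delta_0>0$, we have $|b_{ij}|\le1/2$ whenever $|r_i|\le2\delta_0$. Let $\psi:\mathcal W\to[0,1]$ be smooth, with $\psi(r)=1$ for $|r|\le\delta_0$ and $\psi(r)=0$ for $|r|\ge2\delta_0$. Set

$$a_{ij}(t)=\psi(r_i(t))\,(1+b_{ij}(t)),\qquad j\ne i.$$

These weights are nonnegative, bounded, smooth and Lipschitz.

Since $v\in\mathcal E$, each $r_i$ is a trigonometric polynomial, and it has a real zero. By almost periodicity, every sufficiently long interval contains a time at which $|r_i|\le\delta_0/2$. As $\dot r_i$ is bounded, $a_{ij}\ge1/2$ on an interval of fixed length around that time. So the network is uniformly complete.

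By construction,

$$\sum_j a_{ij}(t)\,Ce^{At}(v_i-v_j)=N\psi(r_i)\,Ce^{At}(v_i+r_i)=\pm N\psi(r_i)\,Cv=0 .$$

Hence adding $e^{At}v_i$ to every $x_i(t)$ turns a closed-loop solution into another one, with the same protocol states and inputs. This changes $y_1-y_{d+1}$ by $2Ce^{At}v_1$, which does not tend to zero, by detectability. One of the two solutions fails to synchronize. ∎

We turn to Assumption 1.1. Suppose $A$ has an eigenvalue with real part $\lambda>0$. There is an injective $X\in\mathbb R^{n\times d}$, with $d\in\{1,2\}$, such that $AX=X(\lambda I+\Omega)$ and $\Omega$ is skew-symmetric. By detectability, $r=\operatorname{rank}CX\ge1$. After a change of output coordinates,

$$Ce^{At}X=e^{\lambda t}\begin{pmatrix}W(t)\\0\end{pmatrix},\qquad W(t)\in\mathbb R^{r\times d},\qquad W(t)W(t)^{\mathsf T}=I.\tag{10}$$

Fix a protocol with $k$ channels that is well posed on all uniformly connected networks. Any network on a bounded interval extends to a uniformly connected one, so all solutions below exist and are unique. Take

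$$N=p+k+2$$

and fix the initial protocol states. For $\Theta=(\theta_1,\dots,\theta_N)\in\mathbb R^{d\times N}$, let $x_j(0)=X\theta_j$.

Call a closed ball of matrices $\Theta$ *hidden up to time $t$* if each of its points is assigned a network on $[0,t]$, in such a way that all resulting solutions have the same protocol states and inputs. On a hidden ball, $x_j(t)-e^{At}X\theta_j$ does not depend on $\Theta$.

The key fact is that one agent can listen to all the others while a fixed fraction of the uncertainty survives.

**Lemma 3.** *There is $\beta\in(0,1)$, depending only on $N$, with the following property. Let a ball of radius $R$ be hidden up to time $t_0$, and let $i$ be an agent. Then the assigned networks can be extended so that some sub-ball of radius $\beta R$ is hidden up to time $t_0+1$. The new weights lie in $\{0\}\cup[1/2,3/2]$, and $\int_{t_0}^{t_0+1}a_{ij}\ge1/4$ for all $j\ne i$.*

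*Proof.* On $[t_0,t_0+1]$ only agent $i$ will have incoming links. For $j\ne i$, the signals $u_j$ and $\mu_j$ on this interval are then independent of $\Theta$ and of the weights still to be chosen. By (10), so are the last $p-r$ entries of $y_j$. The first $r$ entries have the form $e^{\lambda t}(\hat y_j(t)+W(t)\theta_j)$, with $\hat y_j$ independent of $\Theta$ and of those weights.

Define two matrices with columns indexed by $j\ne i$:

- $Y(t,\Theta)$ has columns $\hat y_j(t)+W(t)\theta_j$.
- Column $j$ of $Z(t)$ consists of the number $1$, the last $p-r$ entries of $y_j$, and $\mu_j$.

The kernel of $Z(t)$ has dimension at least $(N-1)-(1+p-r+k)=r$. Let $P(t)$ be the orthogonal projector onto it, which is measurable in $t$. Let $\sigma(t,\Theta)$ be the $r$th singular value of $Y(t,\Theta)P(t)$. It is 1-Lipschitz in $\Theta$.

Fix $t$, and let $E$ have $r$ orthonormal columns in $\ker Z(t)$. Then $\sigma(t,\Theta)\ge\sigma_{\min}(Y(t,\Theta)E)$. The linear part of $\Theta\mapsto Y(t,\Theta)E$ has an isometric adjoint, because $WW^{\mathsf T}=I$ and $E^{\mathsf T}E=I$. Draw $\Theta$ uniformly from the concentric ball of radius $R/2$. By Lemma 7 in the appendix, there is $s\in(0,1]$, depending only on $N$, such that

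$$\Pr\{\sigma(t,\Theta)\le sR\}\le1/2\quad\text{for every }t.$$

By Fubini's theorem, this smaller ball contains a point $\Theta^*$ for which

$$\mathcal T=\{t\in[t_0,t_0+1]:\sigma(t,\Theta^*)>sR\}$$

has measure at least $1/2$.

Put $\beta=s/(8N)$ and consider $\Theta=\Theta^*+\Delta$ with $|\Delta|\le\beta R$. For $t\in\mathcal T$ we have $\sigma(t,\Theta)\ge sR/2$. Let $b(t)$ be the minimum-norm solution of

$$Y(t,\Theta)P(t)\,b=W(t)\sum_{j\ne i}(\Delta_i-\Delta_j).\tag{11}$$

It is measurable, lies in $\ker Z(t)$, and satisfies $|b|\le 2N\beta R/(sR/2)=1/2$. Assign to $\Theta$ the weights $a_{ij}=1+b_j$ on $\mathcal T$, and zero elsewhere. They have the stated bounds. For $\Theta=\Theta^*$ we have $b=0$.

Take the solution belonging to $\Theta^*$. Add $e^{At}X\Delta_j$ to every $x_j$, keep the protocol states and inputs, and use the weights assigned to $\Theta$. Since $Zb=0$, neither $\tilde\zeta_i$ nor the last $p-r$ entries of $\zeta_i$ change. Since $\sum_jb_j=0$, the first $r$ entries of $\zeta_i$ change on $\mathcal T$ by

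$$e^{\lambda t}\Big(W(t)\sum_{j\ne i}(\Delta_i-\Delta_j)-Y(t,\Theta)b\Big),$$

which is zero by (11). The modified trajectory is thus the unique solution belonging to $\Theta$, and the sub-ball is hidden. ∎

**Lemma 4.** *Suppose Assumption 1.1 fails, and let a protocol with $k$ channels be well posed on all uniformly connected networks. Then there are a uniformly complete network with $p+k+2$ nodes and an initial condition for which $y_1-y_2$ is unbounded.*

*Proof.* Choose $T\ge N$ with $e^{\lambda T}\beta^N\ge8$. The unit ball is hidden up to time zero. We proceed in rounds of length $T$. In each round, apply Lemma 3 to $i=1,\dots,N$ in turn, and then set all weights to zero until the round ends. The current ball stays hidden during this pause.

Let $R$ be its radius at the end of round $l$. By (10), the first entry of $y_1(lT)-y_2(lT)$ is an affine function of $\Theta$ on this ball, with gradient of norm $\sqrt2e^{\lambda lT}$. Move the centre by $3R/4$ parallel to the gradient, in a direction that increases the absolute value of this function. On the ball of radius $R/4$ about the new centre, the absolute value is at least $e^{\lambda lT}R/4$. Start the next round with this ball.

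After $l$ rounds the radius is $(\beta^N/4)^l$, and every point of the ball satisfies

$$|y_1(lT)-y_2(lT)|\ge(e^{\lambda T}\beta^N/4)^l\ge2^l .$$

The nested closed balls have a common point. The networks assigned to it extend one another and so define a network on $[0,\infty)$. Every interval of length $2T$ contains a full round, so this network is uniformly complete with $\delta=1/4$. ∎

**Remark 2.** If $f_i,g_i,h_i$ are real analytic, the weights in Lemma 4 can be taken smooth. Indeed, $Z$ is then analytic, so $P$ is smooth outside a finite set. Removing that set and the endpoints from $\mathcal T$ leaves an open set. Multiply all weights $1+b_j$ by one smooth cutoff with values in $[0,1]$, compact support in this open set, and integral at least $1/4$. No bound on the rate of variation is obtained. In particular, Lemma 4 makes no claim about Lipschitz networks or about switching among finitely many graphs.

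*Proof of Theorem 1.* Necessity follows from Lemmas 2 and 4. Let Assumption 1 hold. The closed loop with (4) is locally Lipschitz in the state, and $K(\varphi(\rho_i))$ is bounded. Solutions are therefore unique and global.

Consider cases (a) and (b), and suppose that $\max_i\rho_i(t)\to\infty$. Fix a large $t$, and put $R=\max_i\rho_i(t)$ and $\varepsilon=\varphi(R)\le\varepsilon^*$. The map $K$ is Lipschitz on $[0,1]$ and $\dot\rho_i=|\zeta_i|^2$. So (6) gives, on $[0,t]$,

$$\|w_i\|^2\le c\int_{\rho_i(0)}^R(\varphi(\rho)-\varphi(R))^2\,d\rho .$$

The range $\rho\le R/\log R$ contributes $O(R/\log R)$. On the remaining range,

$$0\le\varphi(\rho)-\varphi(R)\le\log\frac{\log(16+R^2)}{\log(16+\rho^2)}=O\Big(\frac{\log\log R}{\log R}\Big).$$

Hence $\|w\|^2=O(R/\log R)$, and Lemma 1 yields

$$R-\max_i\rho_i(0)\le\|\zeta\|^2\le c\,\varphi(R)^{-4n}\Big(1+\frac R{\log R}\Big)=o(R).$$

This is a contradiction. So all $\rho_i$ converge, and $\zeta\in L_2$.

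Now take $\varepsilon=\varepsilon^*$. Then $w\in L_2$ by (6), so $\bar e,\chi\in L_2$ by Lemma 1. By (5) their derivatives are in $L_2$ as well, so $\bar e\to0$ and $\chi\to0$. Thus $u\to0$ and $(\Pi\otimes I)x\to0$, which proves (a) and (b).

For (c), each agent has either $\zeta_i\in L_2$ or $K(\varphi(\rho_i))\to0$. So $(e,\chi)$ obeys a constant linear system without eigenvalues in the open right half plane, perturbed by a term $o(1)|(e,\chi)|$ and an $L_2$ term. Gronwall's inequality gives the claim. ∎

## 4. Scale-free non-collaborative protocol design for network stability

We now drop connectivity altogether. Let $G(s)=C(sI-A)^{-1}B$, and let $\mathcal X_+$ be the spectral subspace of $A$ for the closed right half plane. Let the columns of $V$ be an orthonormal basis of $C\mathcal X_+$. If $A$ is Hurwitz, $V$ is empty and $u_i=0$ solves all three problems.

**Assumption 2.** The rational matrices $G(s)$ and $(\,G(s)\ \ V\,)$ have the same normal rank.

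Every right-invertible agent satisfies this assumption.

> **Protocol 2: High-gain non-collaborative protocol**
>
> Choose a real rational $H$ with $GH=V$, and $r\ge1$ such that $H(s)/(s+1)^r$ is proper. Choose $\alpha>0$ larger than the real part of every eigenvalue of $A$. Let $\dot\tau_i=1$, with arbitrary initial value, and put $\gamma_i=e^{\alpha\tau_i}$. Set
> $$\dot q_{i,0}=-\gamma_i^4\,(q_{i,0}+\gamma_i^2V^{\mathsf T}\zeta_i),\qquad \dot q_{i,l}=\gamma_i^{10}(q_{i,l-1}-q_{i,l}),\quad l=1,\dots,r.\tag{12}$$
> Let $u_i$ be the output of a minimal realization of $H(s)/(s+1)^r$ with input $(\frac d{dt}+1)^rq_{i,r}$. By (12), this input is an explicit function of $\tau_i,q_{i,0},\dots,q_{i,r}$, so no measurement is differentiated.

Write $\Gamma=\operatorname{diag}(\gamma_i)$ and $\gamma=e^{\alpha t}$. Each ratio $\gamma_i/\gamma$ is a positive constant.

**Theorem 2.** *Problem 2 is solvable by a protocol (3), for some $k\ge0$, if and only if Assumption 2 holds. In that case Protocol 2 solves it. Moreover, for each solution on a Lipschitz network there are constant vectors $\bar x_j$ such that*

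$$y_i(t)-\sum_jP_{ij}(t)\,Ce^{At}\bar x_j\to0,\tag{13}$$

*where $P=(I+\Gamma^2L)^{-1}$ is nonnegative with row sums one.*

Thus every output approaches a convex combination of free trajectories, as in weak synchronization on a fixed graph.

We first reduce the closed loop. The cascade of precompensator and agent has transfer matrix $V/(s+1)^r$. Every precompensator state is reachable. So every initial state of the cascade is the sum of a reachable state and a state in which only the agent's part $\bar x_i$ is nonzero. Consequently,

$$y_i=Ce^{At}\bar x_i+V\big(q_{i,r}+\pi_i(t)e^{-t}\big)\tag{14}$$

with polynomial $\pi_i$. In particular, $(I-VV^{\mathsf T})y_i\to0$. Also, $y_i^0=V^{\mathsf T}y_i-q_{i,r}$ and its derivative are $O(\gamma)$.

The components of $V^{\mathsf T}y_i$ can be treated one at a time. Stacking one component over the agents gives

$$\dot q_0=-\Gamma^4\big(q_0+y^0-y^{\rm ref}+\Gamma^2L(y^0+q_r)\big),\qquad \dot q_l=\Gamma^{10}(q_{l-1}-q_l),\tag{15}$$

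with $y^{\rm ref}=y^0$. Section 5 uses a different reference $y^{\rm ref}$.

**Lemma 5.** *Consider (15) on any network, with $y^{\rm ref}$ continuous. Let $y^0$ and $\bar y$ be locally absolutely continuous, with derivatives $O(\gamma^3)$. If $\vartheta=y^{\rm ref}-(I+\Gamma^2L)\bar y$ tends to zero, then $y^0+q_r-\bar y\to0$.*

*Proof.* Put $w=y^0+q_0-\bar y$, $\delta_l=q_l-q_{l-1}$ and $\Delta=\sum_i\sum_{l=1}^r2^{-l}|\delta_{i,l}|$. Then

$$\dot q_0=-\Gamma^4\Big((I+\Gamma^2L)w-\vartheta+\Gamma^2L\sum_l\delta_l\Big),$$

$$\dot\delta_1=-\Gamma^{10}\delta_1-\dot q_0,\qquad \dot\delta_l=\Gamma^{10}(\delta_{l-1}-\delta_l)\quad(l\ge2).$$

The matrix $-\Gamma^4(I+\Gamma^2L)$ has nonnegative off-diagonal entries and row sums $-\gamma_i^4$. So for some $c_0>0$, almost everywhere,

$$\tfrac d{dt}|w|_\infty\le-c_0\gamma^4|w|_\infty+c\gamma^6\Delta+c\gamma^4(|\vartheta|+\gamma^{-1}),$$

$$\dot\Delta\le-c_0\gamma^{10}\Delta+c\gamma^6(|w|_\infty+\Delta+|\vartheta|).\tag{16}$$

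For large $t$, the function $U=|w|_\infty+\gamma^{-3}\Delta$ therefore satisfies

$$\dot U\le-\tfrac12c_0\gamma^4U+c\gamma^4(|\vartheta|+\gamma^{-1}).$$

Hence $w\to0$, and then $\Delta\to0$ by (16). Finally, $y^0+q_r-\bar y=w+\sum_l\delta_l$. ∎

*Proof of Theorem 2.* *Sufficiency.* Once $\tau_i=\tau_i(0)+t$ is substituted, the closed loop is linear with locally bounded coefficients, so it is well posed.

The matrix $I+\Gamma^2L$ is strictly diagonally dominant, with nonpositive off-diagonal entries and row sums one. Its inverse $P$ is therefore nonnegative with row sums one. On a Lipschitz network,

$$\dot P=-P\,\tfrac d{dt}(\Gamma^2L)\,P=O(\gamma^2).$$

Lemma 5 applies with $\bar y=Py^{\rm ref}$ and $\vartheta=0$. Together with (14), this gives (13). Moreover,

$$L\bar y=\Gamma^{-2}(y^{\rm ref}-\bar y)=O(\gamma^{-1}).$$

So $V^{\mathsf T}\zeta_i\to0$. The remaining components of $\zeta_i$ tend to zero by (14).

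*Necessity.* Take three agents and $\omega>0$. Let the only nonzero weights be

$$a_{32}=b(t)=\tfrac12(1+\cos\omega t),\qquad a_{31}=1-b(t).$$

Compare two solutions whose initial conditions differ only in $x_2(0)$, by a vector $x_0\in\mathcal X_+$. Put $\phi=Ce^{At}x_0$. Agents 1 and 2 receive nothing, so their inputs agree in the two solutions. Network stability then forces the difference of the two outputs of agent 3 to be $\tilde y=b\phi+o(1)$.

Let $R(s)$ be any polynomial row vector with $RG=0$, and put $Q(s)=\det(sI-A)R(s)$. Write $\partial=d/dt$. Every trajectory of (1) satisfies, in the sense of distributions,

$$\det(\partial I-A)\,y=C\operatorname{adj}(\partial I-A)Bu .$$

Hence $Q(\partial)\tilde y=0$. For every smooth $\psi$ with compact support in $(0,1)$, integration by parts gives

$$\int\psi(\tau)\,[Q(\partial)(b\phi)](t+\tau)\,d\tau\to0\qquad(t\to\infty).$$

The left side is an exponential polynomial in $t$ with exponents in the closed right half plane, so it vanishes identically. Since $\psi$ is arbitrary, $Q(\partial)(b\phi)=0$.

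For large $\omega$, the functions $\phi$, $e^{\mathrm i\omega t}\phi$ and $e^{-\mathrm i\omega t}\phi$ have disjoint sets of exponents. Thus $Q(\partial+\mathrm i\omega)\phi=0$ for all large $\omega$, and this is a polynomial identity in $\omega$. Write $Q(s)=\sum_lQ_ls^l$. Comparing powers of $\omega$, from the highest down, gives $Q_l\phi\equiv0$ for every $l$. At $t=0$ this yields $R(s)Cx_0=0$. So every left annihilator of $G$ annihilates $V$, which is Assumption 2. ∎

**Remark 3.** The gains of Protocol 2 are unbounded, and we claim no bound on the inputs or internal states. Large inputs are inherent in Problem 2. For single integrators and $x_0=1$, the network above forces inputs of size at least of order $\omega$ in one of the two solutions. This remains true after dividing both weights by $\omega\ge1$, which bounds the weights and their derivatives by one.

## 5. Scale-free collaborative protocol design for weak synchronization

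By (13), Protocol 2 eventually forgets past links, whereas synchronization under uniform connectivity must use them. To obtain both properties, we run Protocol 1 on virtual agents and let their outputs be the reference in (15).

> **Protocol 3: Collaborative protocol**
>
> Run the equations for $\chi_i$ and $\rho_i$ in (4), with $\zeta_i$ replaced by $\zeta_i+\tilde\zeta_i$. The exchanged signal is given by
> $$\dot{\hat x}_i=A\hat x_i+B(F\chi_i-u_i),\qquad \mu_i=C\hat x_i .$$
> Generate $u_i$ by Protocol 2, with the first equation of (12) replaced by
> $$\dot q_{i,0}=-\gamma_i^4\,(q_{i,0}-q_{i,r}-V^{\mathsf T}\mu_i+\gamma_i^2V^{\mathsf T}\zeta_i).$$

**Theorem 3.** *Problem 3 is solvable by a protocol (3), for some $k\ge0$, if and only if Assumptions 1 and 2 both hold. In that case Protocol 3, which has $p$ channels, solves it.*

*Proof.* Necessity follows from Theorems 1 and 2.

For sufficiency, put $\tilde x_i=x_i+\hat x_i$. Then

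$$\dot{\tilde x}_i=A\tilde x_i+BF\chi_i,\qquad \zeta+\tilde\zeta=(L\otimes C)\tilde x .$$

So $(\tilde x,\chi,\rho)$ is exactly the closed loop of Theorem 1. The remaining equations are linear once the clocks are substituted, which gives well-posedness.

Formula (14) still holds, and (15) holds with $y_i^{\rm ref}=V^{\mathsf T}C\tilde x_i$. By Theorem 1(c), $y^{\rm ref}$ and its derivative are $O(\gamma)$ on every network.

On a Lipschitz network, apply Lemma 5 with $\bar y=Py^{\rm ref}$. As in the proof of Theorem 2, $\zeta\to0$.

On a uniformly connected network, apply Lemma 5 with $\bar y=y_1^{\rm ref}\mathbf 1$. Then $\vartheta=y^{\rm ref}-y_1^{\rm ref}\mathbf 1$, which tends to zero by Theorem 1(a). Hence $V^{\mathsf T}(y_i-y_j)\to0$, and (14) gives $y_i-y_j\to0$. ∎

**Remark 4.** For collaborative protocols, [1] also requires $\tilde\zeta_i\to0$. This can be arranged if the agents share the time $t$. In both cases above, $\mu_i=C\tilde x_i-y_i=O(e^{\alpha t})$. It then suffices to send $e^{-2\alpha t}\mu_i$ and to undo the factor on reception.

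## 6. Examples

**Harmonic oscillators.** Take three agents $\ddot y_i=-y_i+u_i$, and let $\phi_i=\cos(t-2\pi i/3)$. For $\{i,j,l\}=\{1,2,3\}$, put

$$a_{ij}=|\phi_i-\phi_l|\,\max\{0,(\phi_i-\phi_l)(\phi_j-\phi_i)\}.$$

Agent $i$ listens to both others whenever $\phi_i$ lies strictly between $\phi_j$ and $\phi_l$. This network is periodic, Lipschitz and uniformly complete. Yet the unsynchronized free motion $y_i=\phi_i$ gives $\zeta\equiv0$. As in Lemma 2, no protocol achieves output synchronization on it. Protocol 2 does achieve network stability.

**Triple integrators.** The second example of [1] is the triple integrator with $C=(1\ \ 0\ \ 0)$, for which a collaborative protocol is used there. Protocol 1 applies with

$$K(\varepsilon)=(\varepsilon\ \ \ 2\varepsilon^3\ \ \ \varepsilon^5)^{\mathsf T},\qquad F=(-6\ \ {-11}\ \ {-6}).$$

Without collaboration, it gives weak synchronization on every fixed graph and state synchronization on every uniformly connected network. The same protocol works for the non-minimum-phase output $C=(1\ \ {-1}\ \ 0)$.

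**Independence of the assumptions.** The first example of [1] has simple eigenvalues $0,\pm\mathrm i$, one input and two independent outputs. Hence $\mathcal E=\mathbb R^3$, $\operatorname{rank}V=2$ and $G$ has normal rank one. It violates both assumptions. All four combinations occur:

| Agent | Problem 1 | Problem 2 |
|---|---|---|
| Triple integrator, position output | solvable | solvable |
| Double integrator, full-state output | solvable | unsolvable |
| Harmonic oscillator, position output | unsolvable | solvable |
| First example of [1] | unsolvable | unsolvable |

## 7. Conclusion

On time-varying networks, weak output synchronization splits into two requirements with different exact conditions. Synchronization on all uniformly connected networks with bounded measurable weights depends only on the poles and on how the output sees the imaginary-axis eigenvectors. Network stability on all Lipschitz networks depends only on a rank condition. Each requirement can be met without collaboration whenever it can be met at all. Both can be met by one collaborative protocol exactly when both conditions hold.

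Two questions remain open here. One is whether Problem 3 can always be solved without collaboration under these conditions. The other is whether the restriction on the poles in Theorem 1 remains necessary when the weights have a bounded rate of variation.

## Appendix

The first lemma is a version of Moreau's theorem [4] with constants that are uniform in the gain. The projector $\Pi$ is the one defined in Section 3.

**Lemma 6.** *Let the network be uniformly connected or constant, and let $\Phi_\varepsilon$ be the transition matrix of $\dot z=-\varepsilon L(t)z$. There are $c,\lambda_0>0$ such that*

$$|\Pi\Phi_\varepsilon(t,\tau)|\le ce^{-\lambda_0\varepsilon(t-\tau)}\qquad\text{for all }\varepsilon\in(0,1],\ t\ge\tau\ge0 .$$

*Proof.* The matrices $\Phi_\varepsilon$ are row-stochastic. For constant $L$, this shows that the eigenvalue zero is semisimple. The other eigenvalues have positive real part by Gershgorin's theorem, and the claim follows.

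Now let the network be uniformly connected. Let $\bar\ell$ bound the diagonal of $L$, and let $M$ be the number of directed spanning trees on $N$ labelled nodes. Call an interval of length $T_\varepsilon=M\lceil1/\varepsilon\rceil T\le2MT/\varepsilon$ a block. One tree occurs in at least $1/\varepsilon$ of the consecutive windows of length $T$ in a block. Its edges satisfy $\varepsilon\int a_{ij}\ge\delta$ over the block.

The Peano–Baker series for the nonnegative matrix $\varepsilon(\bar\ell I-L)$ shows that the transition matrix over a block is entrywise at least

$$e^{-\varepsilon\bar\ell T_\varepsilon}\Big(I+\varepsilon\int[a_{ij}]\Big).$$

Its diagonal entries, and its entries on the edges of that tree, are thus at least $\theta=e^{-2MT\bar\ell}\min\{1,\delta\}$.

Among $N^2$ consecutive blocks, some node $j$ is the root at least $N$ times. Consider the set of $i$ for which entry $(i,j)$ of the transition matrix over the first $l$ blocks is at least $\theta^l$. This set contains $j$ and never shrinks. It grows in each block with root $j$, until it contains all nodes.

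Over $N^2$ blocks, column $j$ is therefore at least $\theta^{N^2}$ in every entry. So $\max_iz_i-\min_iz_i$ contracts by the factor $1-\theta^{N^2}$ in a time of at most $2N^2MT/\varepsilon$. This seminorm never increases and is equivalent to $|\Pi z|$. ∎

The second lemma uses the standard bound on a smallest singular value by distances between rows.

**Lemma 7.** *Let $r\in\{1,2\}$, and let $\mathcal H:\mathbb R^m\to\mathbb R^{r\times r}$ be an affine map whose linear part has an isometric adjoint. If $\Theta$ is uniformly distributed on a ball of diameter $R$, then*

$$\Pr\{\sigma_{\min}(\mathcal H(\Theta))\le sR\}\le c_ms\qquad\text{for all }s>0,$$

*where $c_m$ depends only on $m$.*

*Proof.* In suitable orthonormal coordinates, the entries of $\mathcal H$ are the first $r^2$ coordinates plus constants. Suppose $|v^{\mathsf T}\mathcal H|\le sR$ for a unit vector $v$. Some $|v_l|$ is at least $1/2$. Row $l$ is then within $2sR$ of the span of the remaining rows, which is a proper subspace of $\mathbb R^r$.

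With all other coordinates fixed, row $l$ is thus confined to a slab of width $4sR$ and to a ball of diameter at most $R$. Their intersection has volume at most $4sR^r$. The other coordinates range over a cube of side $R$. Summing over $l$, the event has volume at most $8sR^m$. Divide by the volume of the ball. ∎
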